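\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{microtype}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\newtheorem{definition}{Definition}
\newtheorem{observation}{Observation}
\newenvironment{Proof}{\noindent{\bf Proof.}}{\hfill$\Box$\medskip}
\newcommand{\p}[1]{\smallskip\noindent{\bf #1}}
\newcommand{\whp}{\textit{whp}}
\newcommand{\M}[1]{${\cal F}_{{\it #1}}$}
\newcommand{\Aest}{$A_{\it est}$}
\newcommand{\Prof}{\mathsf{Profess}}
\newcommand{\PR}{\mathbf{Pr}}
\newcommand{\EX}{\mathbb{E}}

\begin{document}

\title{Technical Report: How Long Can Oblivious Crashes\\ Stall Termination by Priority Gossip?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Davtyan, Konwar, and Shvartsman end their decentralized algorithm for
estimating worker reliability with the ``profess'' protocol. Each of $n$
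processors doubles the size of a random multicast in every round, starts over
when it hears from a processor of higher priority, and tells the others to halt
once its multicast is large enough. Ties in priority are broken by fixed
identifiers. The protocol was reported to finish in $\Theta(\log n)$ rounds
regardless of crashes. We ask how long an oblivious adversary can in fact keep
it running, and we answer up to polylogarithmic factors.

Suppose that destinations are drawn independently, the first multicast has size
$O(\log n)$, all processors start together, and crashes occur between rounds.
If the last multicast that does not cause halting has size $D$, then the
worst-case expected time is
\[
\widetilde\Theta\bigl(\min\{n,\;e^{D/(2n)}\}\bigr).
\]
For the published parameters this is $\widetilde\Theta(n^{\theta})$, where
$\theta$ oscillates with $n$ between $0.18$ and $0.37$. A polynomial delay can
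also be forced on the complete estimation algorithm, with probability
$\Omega(1/\log n)$. For infinitely many $n$, an arbitrarily small constant
fraction of crashes suffices for this. The upper bound shows that multicasts
which \emph{miss} processors protect the protocol, by making the next leader
unpredictable. With sizes growing from $1$ to about $n/\log n$, followed by a
broadcast, the expected time is $O(\log^5 n)$ for any number of crashes. If a
constant fraction of the processors survives, this version uses $O(\log n)$
rounds and $O(n\log n)$ messages in expectation.
\end{abstract}

\section{Introduction}

In decentralized Internet supercomputing there is no master to declare that a
computation is over. The workers must establish this themselves, without knowing
how many of them have crashed. Gossip with a small fan-out is slow when few
workers remain, and gossip with a large fan-out is expensive when many do.

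Algorithm \Aest{} of Davtyan, Konwar, and Shvartsman~\cite{DKS14}, which
estimates the reliability of every worker, meets this difficulty with a
self-regulating race. A processor that has collected enough test results becomes
\emph{enlightened} and \emph{professes} its knowledge to random processors. Its
\emph{level} rises in each round, doubling its fan-out, unless it hears from a
processor with a larger pair (level, identifier). In that case it returns to
level $0$. A message of level $\lceil\log n\rceil$ makes its recipients halt.
The authors single out this protocol as being of independent interest. Their
Lemma~4 states that it ends within $\Theta(\log n)$ rounds, with high
probability, once a processor that never crashes is enlightened.

The proof of that lemma takes the processor of highest priority to be one that
never crashes. When all processors start together, even an oblivious adversary
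knows who this leader is, and can crash it just before it finishes. It is much
less clear whether the adversary can do so repeatedly, because the successor
depends on where the random messages went. This raises our question:
\emph{for how long can an oblivious adversary keep predicting the leader?}

\p{Contributions.}
We study the protocol $\Prof(d,L)$, in which a processor of level $\ell<L$
draws $d2^\ell$ destinations independently and a processor of level $L$ tells
everyone to halt. The answer is governed by $D=d2^{L-1}$, the size of the last
multicast before halting. All upper bounds assume that every processor is
enlightened and that crashes occur between rounds. Section~\ref{algorithm}
states how we read the description in~\cite{DKS14}.

\p{1.}
For $d=O(\log n)$, the worst-case expected time of $\Prof(d,L)$ against an
oblivious adversary is $\min\{n,e^{D/(2n)}\}$ up to polylogarithmic factors
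(Theorem~\ref{thm:law}). It is therefore polylogarithmic exactly when
$D=O(n\log\log n)$. For the parameters of~\cite{DKS14} and $n$ a power of two,
it is $\widetilde\Theta(n^{1/(8\ln2)})$, about $n^{0.18}$
(Theorem~\ref{thm:published}).

The upper bound is the main technical result. The protocol has no random
priorities, and the adversary may always crash the largest identifiers. Yet
these identifiers help only within a level. A processor that was reset one
round earlier, and was then missed, outranks all of them. Being missed has
probability about $q=e^{-D/n}$ or more. We show that if a fraction $\gamma$ of
the processors is about to crash, then the leader lies outside this set with
probability about $\min\{1,q/\gamma\}$ or more. The adversary can afford about
$1/\gamma$ such attempts, and the two effects balance at $\gamma=\sqrt q$.

\p{2.}
The delay also occurs in the complete algorithm \Aest{}, where the start of the
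race is random (Theorem~\ref{thm:aest}). With probability $\Omega(1/\log n)$,
an adversary that leaves polynomially many survivors forces $\Omega(n^{1.18})$
messages. For $n=2^j+1$, an adversary that crashes an arbitrarily small constant
fraction forces $n^{0.06}$ rounds, again with probability $\Omega(1/\log n)$.
Hence the high-probability time bound of~\cite[Theorem~2]{DKS14} and message
bound of~\cite[Theorem~3]{DKS14} do not hold as stated.

\p{3.}
The protocol is repaired by sending less (Theorem~\ref{thm:repair}). With $d=1$
and $D$ about $n/\log n$, the expected time is $O(\log^5n)$ for any number of
crashes. When a constant fraction survives, the expected time is $O(\log n)$ and
the expected number of messages is $O(n\log n)$, a logarithmic factor below the
figure stated in~\cite{DKS14}.

\p{Prior/Related Work.}
The closest work is~\cite{DKS14}, part of a series on computing with
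undependable workers without a master that includes~\cite{DKRS13,DKS14b}. We
know of no earlier analysis of the protocol that accounts for crashes of the
leader. Part~(i) of our Lemma~\ref{lem:load} is a version of the calculation
in~\cite[Lemma~5]{DKS14}.

Doubling the number of contacts while suppressing candidates by level and
identifier goes back to the election algorithms of Afek and Gafni~\cite{AG91}.
Termination of random gossip is treated by Karp et al.~\cite{KSSV00}. The usual
defense against an oblivious adversary is to choose the leader at random, as in
Chor, Merritt, and Shmoys~\cite{CMS89}. Our upper bound is closer in spirit to
the result of Aspnes~\cite{A02} that noise in the schedule can settle a
deterministic race. Here the noise comes from missed destinations, and it must
make the winner unpredictable.

Other protocols achieve better costs under their own assumptions. Gilbert and
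Kowalski~\cite{GK10} gossip in $O(\log^*n)$ rounds with $O(n)$ messages against
an oblivious adversary when most processors are correct. Chlebus and
Kowalski~\cite{CK06} give deterministic algorithms and time--message trade-offs.
Our results concern the profess protocol, and we do not claim that it is the
fastest way to terminate.

\p{Document structure.}
Section~\ref{model} gives the model and Section~\ref{algorithm} the protocol.
Section~\ref{succession} studies how one leader succeeds another.
Section~\ref{analysis} derives the bounds, and Section~\ref{conclusion} lists
what remains open.

\section{Model of Computation and Definitions}\label{model}

\p{System model.}
The processors have identifiers in $P=[n]$ and proceed in synchronous rounds
$1,2,\dots$ over a complete network with reliable links. A message sent to a
live processor arrives in the same round. We write $\log$ for $\log_2$, and $n$
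is sufficiently large throughout.

\p{Models of adversity.}
Before the execution, the \emph{oblivious} adversary fixes a \emph{schedule} of
nonempty sets $P\supseteq P_1\supseteq P_2\supseteq\cdots$. The processors of
$P_r$ are \emph{live} in round $r$ and perform all of it. The others have crashed
and do nothing. As in~\cite{DKS14}, model \M{\ell f} requires $|P_r|\ge hn$ for
a constant $h\in(0,1)$, and model \M{fp} requires $|P_r|=\Omega(n^a)$ for a
constant $a\in(0,1)$. If no model is named, the schedule is arbitrary.

\p{Measures of efficiency.}
Time is the number of rounds. Every destination drawn counts as one message. An
event holds with high probability (\whp) if it fails with probability
$O(n^{-\alpha})$ for a constant $\alpha>0$. The notation $\widetilde\Theta$
hides factors polylogarithmic in $n$.

\section{Algorithm Description}\label{algorithm}

Protocol $\Prof(d,L)$, for integers $d,L\ge1$, is given in
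Figure~\ref{fig:alg}. We always write $D=d2^{L-1}$.

\begin{figure}[ht]
\hrule\smallskip
\begin{tabbing}
\quad\=\quad\=\quad\=\kill
{\bf procedure} for processor $i$, with level $\ell$ initially $0$\\
\>{\bf in every round do}\\
\>\>{\em Send:}\\
\>\>\>{\bf if} $\ell\ge L$ {\bf then} send $\langle{\sf halt}\rangle$ to all of $P$\\
\>\>\>{\bf else} draw $d2^{\ell}$ independent uniform ids from $P$ and send
$\langle{\sf profess},\ell,i\rangle$ to each\\
\>\>{\em Receive and compute:}\\
\>\>\>{\bf if} $\langle{\sf halt}\rangle$ is received {\bf then halt}\\
\>\>\>{\bf if} some $\langle{\sf profess},\ell',j\rangle$ with
$(\ell,i)\prec(\ell',j)$ is received {\bf then} $\ell\gets0$
{\bf else} $\ell\gets\ell+1$
\end{tabbing}
\hrule
\caption{Protocol $\Prof(d,L)$. The order $\prec$ is lexicographic.}
\label{fig:alg}
\end{figure}

\p{Local knowledge and state variables.}
The \emph{configuration} of a round lists the levels of its live processors at
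the start of the round. A live processor is \emph{above} another if its pair
(level, identifier) is larger, and the \emph{leader} is above all others. A
processor is \emph{reset} if a processor above it draws it. Its \emph{fan-out}
is $d2^\ell$.

\p{Control flow.}
Let $T$ be the first round in which a live processor has level at least $L$.
Nobody halts before round $T$, and every live processor halts in it. To analyze
$T$ we let the process run forever, with $d2^\ell$ draws at every level $\ell$
and no halting. This does not change $T$.

\p{The published protocol.}
In~\cite{DKS14} we have $L=\lceil\log n\rceil$ and
$d=\lceil\frac12\log n\rceil$, the rounding of $d$ being ours. A processor of
level $\ell\ge L$ makes $d2^\ell$ draws instead of broadcasting, and only the
processors it draws halt. Inside \Aest{}, a processor joins at level $0$ when
it has enough test results or when it receives a {\sf profess} message.

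Two points of interpretation arise. First, we take destinations to be
independent draws, as the proof of~\cite[Lemma~4]{DKS14} does. For distinct
destinations see the remark after Lemma~\ref{lem:lower}. Second, we let only
{\sf profess} messages cause resets, and we compare the levels at which the two
processors sent. This follows the prose of~\cite{DKS14} and the proof of its
Lemma~5. The pseudocode there increments the receiver's level before comparing.
Taken literally, that would let $n$ processors that start together climb
together and send $\Omega(n^2)$ messages.

\section{Succession of Leaders}\label{succession}

We use the following standard consequence of negative correlation for balls in
bins; see~\cite{DR98}.

\begin{fact}\label{fact:neg}
For each processor $x$ fix a set of draws of the current round, and let $I_x$
indicate that none of them equals $x$. Let $Y$ be $\sum_xw_xI_x$ or
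$\sum_xw_x(1-I_x)$, where $0\le w_x\le w$. Then ${\rm Var}[Y]\le w\,\EX[Y]$.
If all $w_x\in\{0,1\}$ and $\EX[Y]=m>0$, then $\PR[Y<m/2]\le4/m$ and
$\PR[Y\ge1]\ge m/(1+m)$.
\end{fact}

Indeed, a draw avoids two given processors with probability
$1-2/n\le(1-1/n)^2$, so the covariances are nonpositive. The last two bounds
follow from Chebyshev's inequality and from
$\PR[Y\ge1]\ge\EX[Y]^2/\EX[Y^2]$.

\begin{lemma}\label{lem:order}
Let $c\le r$. In round $r$, the live processors that were not reset in rounds
$c,\dots,r-1$ are in the same order as in round $c$, and are above all those
that were. In particular, a leader remains the leader until it crashes. With at
most $f$ crashes, $T\le(f+1)L+1$.
\end{lemma}

\begin{Proof}
Processors that were not reset have each gained $r-c$ levels, and the others
have level at most $r-c-1$. A leader is never reset. Finally, for some
$0\le j\le f$ we have $P_{jL+1}=P_{(j+1)L+1}$, and then the leader of round
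$jL+1$ gains $L$ levels.
\end{Proof}

The next lemma says that, whatever the configuration, the processors other than
the leader carry little fan-out into the next round.

\begin{lemma}\label{lem:load}
Fix the configuration of a round. Let $a_1$ be the fan-out of the leader, and
let $Z$ be the total fan-out, in this round, of the other processors that are not
reset in it. For every $\lambda>0$:
\begin{itemize}
\item[(i)] $\EX[Z]\le n$ and ${\rm Var}[Z]\le a_1n$;
\item[(ii)] $\PR[Z>(\lambda+1)n]\le(\lambda+1)e^{-\lambda}$;
\item[(iii)] if $a_1\ge\lambda n$, then $\PR[Z>n]\le(\lambda+1)e^{-\lambda}$.
\end{itemize}
\end{lemma}

\begin{Proof}
List the fan-outs in order of priority as $a_1\ge a_2\ge\cdots$, and put
$s_i=a_1+\dots+a_i$. The processor in position $i+1$ escapes a reset with
probability $(1-1/n)^{s_i}$, so it contributes at most $a_ie^{-s_i/n}$ to
$\EX[Z]$. This is at most $\int_{s_{i-1}}^{s_i}e^{-y/n}\,dy$. Summing gives
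$\EX[Z]\le n$, and Fact~\ref{fact:neg} bounds the variance.

Let $j$ be least with $s_j\ge\lambda n$. If there is no such $j$, then
$Z<\lambda n$. Positions $2,\dots,j$ have total fan-out at most
$s_{j-1}<\lambda n$. The later positions contribute in expectation at most
\[
a_je^{-s_j/n}+\int_{s_j}^\infty e^{-y/n}\,dy
\;\le\;(s_j+n)e^{-s_j/n}\;\le\;(\lambda+1)ne^{-\lambda},
\]
because $(y+1)e^{-y}$ is decreasing for $y\ge0$. Markov's inequality gives
(ii). In case (iii) we have $j=1$, so the later positions account for all of $Z$.
\end{Proof}

We now compare the prospects of a processor $u$ with those of a processor that
is reset in the current round. The latter may have a larger identifier, and the
schedule may be designed in its favor. Still, its advantage is essentially
bounded by the price that $u$ pays to be missed \emph{once}, however distant
the target round is.

\begin{lemma}\label{lem:exchange}
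Fix the configuration of round $c$, a round $t>c$, and a processor $u\in P_t$.
Let $H$ be the set of processors above $u$ in round $c$. Suppose that
$|P-H|\ge n/128$ and that the total fan-out of $H$ is at most $\mu n$, where
$0<\mu\le3\ln n$. Let ${\cal W}_u$ be the event that $u$ is not reset in rounds
$c,\dots,t-1$ and leads round $t$. For $F\subseteq P$ and $x\ge0$, let
${\cal E}$ be the event that at most $x$ members of $F$ are reset in round $c$,
and that one of these leads round $t$ without being reset again. Then
\[
\PR[{\cal E}]\le x\bigl(e^{\mu+2}\,\PR[{\cal W}_u]+n^{-3}\bigr).
\]
\end{lemma}

\begin{Proof}
For $r\ge c$, let $H_r$ consist of the members of $H\cap P_r$ that are not reset
in rounds $c,\dots,r-1$. By Lemma~\ref{lem:order} they are above all other
processors in round $r$, and each has gained exactly $r-c$ levels. Thus
$H_{r+1}$ is determined by $H_r$, the schedule, and those draws of members of
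$H_r$ that land in $H_r$.

Condition on the execution through round $c$. For $y\notin H_{c+1}$, let
${\cal A}_y$ be the event that $H_t=\emptyset$ and that no member of $H_r$ draws
$y$ in round $r$, for any $c<r<t$. Exchanging two values $y,y'\notin H_{c+1}$ in
all future draws preserves their distribution and leaves every $H_r$ unchanged.
It maps ${\cal A}_y$ to ${\cal A}_{y'}$. Hence the conditional probability of
${\cal A}_y$ does not depend on $y$, and it depends on the past only through
$H_{c+1}$. Call it $\varphi(H_{c+1})$.

A processor $v$ that is reset in round $c$ lies outside $H_{c+1}$. If it leads
round $t$ without another reset, then ${\cal A}_v$ occurs. A union bound over at
most $x$ such processors gives
\begin{equation}\label{eq:v}
\PR[{\cal E}]\le x\,\EX[\varphi(H_{c+1})].
\end{equation}

As long as $u$ is not reset, the processors above it are exactly those of $H_r$.
So ${\cal W}_u$ occurs if and only if no member of $H$ draws $u$ in round $c$ and
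${\cal A}_u$ occurs. Reveal which draws of $H$ in round $c$ land in $H$, and
their values. This determines $H_{c+1}$. The remaining $N$ draws of $H$ are
independent and uniform on $P-H$, a set of size $g\ge n/128$ that contains $u$.
Therefore
\[
\PR[{\cal W}_u]=\EX\bigl[(1-1/g)^N\varphi(H_{c+1})\bigr].
\]
The variable $N$ is binomial with at most $\mu n$ trials and mean at most
$\mu g$. Hoeffding's inequality~\cite{H63} gives
$\PR[N>(\mu+1)g]\le e^{-2g^2/(\mu n)}\le n^{-3}$. Outside this event,
$(1-1/g)^N\ge e^{-(\mu+1)g/(g-1)}\ge e^{-\mu-2}$. Consequently
$\PR[{\cal W}_u]\ge e^{-\mu-2}\bigl(\EX[\varphi(H_{c+1})]-n^{-3}\bigr)$,
and (\ref{eq:v}) completes the proof.
\end{Proof}

\section{Complexity Analysis}\label{analysis}

We first show that the protocol has a fair chance to finish during any period
with few crashes.

\begin{definition}{\it (Calm window)}
The \emph{window} at $s$ consists of rounds $s,\dots,s+2L+1$. Put $k=|P_s|$,
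$S=P_{s+2L+1}$, and $F=P_s-S$. The window is \emph{$\gamma$-calm} if
$|F|\le\gamma k$.
\end{definition}

Fix a $\gamma$-calm window with $\gamma\le\min\{1/8,1/(2d)\}$, and condition on
the execution before round $s$. If $F=\emptyset$ then $T\le s+L$ by
Lemma~\ref{lem:order}, so we assume $F\ne\emptyset$. In particular
$\gamma k\ge1$. For $s<c\le s+L$ define:
\begin{itemize}
\item $\rho_c=\min\{1,M/n\}$, where $M$ is the number of draws in round $c-1$;
\item $B_c$, the set of members of $S$ that are reset in round $c-1$;
\item $X_c$, the set of members of $F$ that are reset in round $c$;
\item $V_c$, the total fan-out of the processors of positive level in round $c$.
\end{itemize}
Traffic can at most double from one round to the next. So a round that resets
many members of $F$ is typically preceded by one that resets many more members
of $S$.

\begin{lemma}\label{lem:births}
We have $\rho_c\ge k/(2n)$. Given the execution before round $c-1$,
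\[
\PR\bigl[|B_c|<k\rho_c/32\bigr]\le\frac{64}{k\rho_c}
\qquad\mbox{and}\qquad
\EX\bigl[|X_c|\bigr]\le2\gamma k\rho_c .
\]
\end{lemma}

\begin{Proof}
Round $c-1$ has $k'\ge(1-\gamma)k$ live processors, so $M\ge k/2$. The highest
$\lceil k'/2\rceil$ of them make at least $M/2$ draws. Each of the others is
thus reset with probability at least $1-e^{-\rho_c/2}\ge\rho_c/4$. Among these
others, at least $\lfloor k'/2\rfloor-|F|\ge k/2-2\gamma k\ge k/4$ belong to
$S$. Hence $\EX[|B_c|]\ge k\rho_c/16$, and Fact~\ref{fact:neg} gives the first
bound. Round $c$ has at most $2M$ draws, so it resets a given processor with
probability at most $\min\{1,2M/n\}\le2\rho_c$.
\end{Proof}

\begin{lemma}\label{lem:window}
Let $L\le n$, $0<\xi\le1$, and $0\le\nu\le3\ln n-1$. Call round $c$
\emph{exceptional} if
\[
{\rm(a)}\ T>c\mbox{ and }V_c>\nu n,\qquad
{\rm(b)}\ X_c\ne\emptyset\mbox{ and }|B_c|<k\rho_c/32,\qquad\mbox{or}\qquad
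{\rm(c)}\ |X_c|>\xi k\rho_c .
\]
Suppose that each round $c$ with $s<c\le s+L$ is exceptional with probability
at most $1/(4L)$. Then
\[
\PR[T\le s+2L+1]\ge\frac1{2R+4},\qquad\mbox{where }R=64\,d\,\xi\,e^{\nu+3}.
\]
\end{lemma}

\begin{Proof}
Put $t=s+L+1$, and let $\sigma$ be the probability that the leader of round $t$
is in $S$. Such a leader stays live through round $t+L$, and so $T\le t+L$.

Suppose that $T>t$ and that the leader of round $t$ is in $F$. Its level is
below $L$, so its last reset was in some round $c$ with $s<c\le s+L$. If $c$ is
not exceptional, then
\begin{equation}\label{eq:good}
V_c\le\nu n\qquad\mbox{and}\qquad|B_c|\ge k\rho_c/32,
\end{equation}
and the event ${\cal E}$ of Lemma~\ref{lem:exchange} occurs with
$x=\xi k\rho_c\le n$. Call this event ${\cal E}_c$.

Condition on an execution before round $c$ that satisfies (\ref{eq:good}). Let
$B'$ consist of the $\lceil|B_c|/(2d)\rceil$ largest identifiers in $B_c$, so
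that $|B'|\ge k\rho_c/(64d)$. Take $u\in B'$, and let $H$ be the set above $u$
in round $c$. The processors of level $0$ in $H$ comprise fewer than
$|B_c|/(2d)$ members of $S$ and at most $\gamma k\le n/(2d)$ members of $F$.
The total fan-out of $H$ is therefore at most $(\nu+1)n$. Moreover, $H$ omits
all of $P-P_s$ and at least half of $B_c$, so
\[
|P-H|\ge n-k+\frac{k^2}{128n}\ge\frac n{128}.
\]
Apply Lemma~\ref{lem:exchange} with $\mu=\nu+1$ and average over $u\in B'$. Under
our conditioning this gives
\[
\PR[{\cal E}_c]\le\frac{xe^{\nu+3}}{|B'|}\sum_{u\in B'}\PR[{\cal W}_u]+n^{-2}
\le R\sum_{u\in B'}\PR[{\cal W}_u]+n^{-2}.
\]
The events ${\cal W}_u$ are disjoint. Each implies that the leader of round $t$
is in $S$ and has level exactly $t-c$, so they are also disjoint for different
$c$. Removing the conditioning and summing over $c$, we obtain
\[
\PR[T>t\mbox{ and the leader of round $t$ is in }F]
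\le R\sigma+Ln^{-2}+\tfrac14\le R\sigma+\tfrac12 .
\]
Hence $1\le\PR[T\le t]+\sigma+R\sigma+\frac12$. Both $\PR[T\le t]$ and $\sigma$
are at most $\PR[T\le t+L]$, and the lemma follows.
\end{Proof}

To bound the probability of (a) we use one more inequality. Let $Z$ be the
variable of Lemma~\ref{lem:load} for round $c-1$. A processor of positive level
in round $c$ either led round $c-1$ or is counted in $Z$. So
\begin{equation}\label{eq:V}
T>c\quad\Longrightarrow\quad V_c\le D+2Z .
\end{equation}

\subsection{Analysis of $\Prof(d,L)$ for Any Number of Crashes}

\begin{lemma}\label{lem:upper}
Let $D\le2n\ln n$. For every schedule and every initial configuration,
$T=O\bigl(dL^4e^{D/(2n)}\log n\bigr)$ in expectation and with probability at
least $1-1/n$.
\end{lemma}

\begin{Proof}
Note that $L=O(\log n)$. Set
\[
\gamma=\frac{e^{-D/(2n)}}{2^{15}dL^3},\qquad \xi=32L\gamma,\qquad
\lambda=2\ln(16L),\qquad \nu=\frac Dn+2\lambda+2 .
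\]
These values are in the ranges required by Lemma~\ref{lem:window}. Consider a
$\gamma$-calm window. By (\ref{eq:V}) and Lemma~\ref{lem:load}(ii), case (a)
has probability at most $(\lambda+1)e^{-\lambda}\le2e^{-\lambda/2}=1/(8L)$. By
Lemma~\ref{lem:births}, given the execution before round $c-1$, case (b) has
probability at most
\[
\min\Bigl\{\frac{64}{k\rho_c},\;2\gamma k\rho_c\Bigr\}\le\sqrt{128\gamma}\le\frac1{16L}.
\]
By the same lemma and Markov's inequality, case (c) has probability at most
$2\gamma/\xi=1/(16L)$. So Lemma~\ref{lem:window} applies. Since
$e^\nu=O(L^4e^{D/n})$, we have $R=O(L^2e^{D/(2n)})$.

Take the windows at $s=1+j(2L+1)$ for $j\ge0$. The schedule fixes which of them
are $\gamma$-calm. Every other window multiplies the number of live processors by
less than $1-\gamma$, so there are at most $(\ln n)/\gamma$ of those. Whatever
the past, the protocol has finished by the end of a calm window with probability
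at least $1/(2R+4)$. It thus uses at most $2R+4$ calm windows in expectation, and
at most $\lceil(2R+4)\ln n\rceil$ with probability at least $1-1/n$. Multiplying
the total number of windows by $2L+1$ gives the bound.
\end{Proof}

\begin{lemma}\label{lem:lower}
Suppose that $k$ processors are live, all at level $0$, and let $f<k$. Let the
adversary crash the largest live identifier after each of the next $f$ blocks of
$L$ rounds. With probability at least $1-fke^{-D/n}$, nobody halts during the
next $(f+1)L$ rounds, and each of these $f+1$ blocks contains a multicast of
size $D$.
\end{lemma}

\begin{Proof}
If a block begins with all levels $0$, then the largest identifier leads it and
sends at levels $0,\dots,L-1$. Its last multicast draws all other live processors
except with probability at most $k(1-1/n)^D\le ke^{-D/n}$. It then crashes, and
the next block again begins with all levels $0$. Take a union bound over $f$
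blocks.
\end{Proof}

If destinations are instead distinct, with their number capped at $n$, and
$D\ge n$, then the last multicast always reaches everyone. The same adversary
then attains $T=(f+1)L+1$, the maximum allowed by Lemma~\ref{lem:order}, for
every $f<n$.

\begin{theorem}\label{thm:law}
Let all processors start $\Prof(d,L)$ together, and let $T^*$ be the supremum of
$\EX[T]$ over all oblivious schedules of crashes between rounds. With
$\Delta=\min\{n,e^{D/(2n)}\}$,
\[
L\Delta/8\;\le\;T^*\;\le\;O\bigl(dL^4\Delta\log n\bigr).
\]
In particular, $T^*=\widetilde\Theta(\Delta)$ when $d$ and $L$ are $O(\log n)$.
\end{theorem}

\begin{Proof}
The upper bound is Lemma~\ref{lem:upper} if $D\le2n\ln n$, and
Lemma~\ref{lem:order} otherwise. For the lower bound let
$k=\max\{1,\lfloor\Delta/2\rfloor\}\ge\Delta/4$. Crash all but $k$ processors
before round $1$, and apply Lemma~\ref{lem:lower} with $f=k-1$. Its failure
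probability is at most $k(k-1)e^{-D/n}\le1/4$. Hence $\EX[T]\ge\frac34kL$.
\end{Proof}

The condition $L=O(\log n)$ only says that multicasts have polynomial size. We
assume it wherever we write $\widetilde\Theta$, including in the abstract and the
introduction.

\begin{theorem}\label{thm:published}
Let all processors start the published protocol together, and put
\[
\theta=\frac{2^{\lceil\log n\rceil}}{8n\ln2}\in
\Bigl[\frac1{8\ln2},\frac1{4\ln2}\Bigr).
\]
Over all oblivious schedules of crashes between rounds, the worst-case expected
time until every live processor has halted is $\Omega(n^\theta\log n)$ and
$O(n^\theta\log^6n)$.
\end{theorem}

\begin{Proof}
Here $D/(2n)=\theta\ln n+O(1)$, so Theorem~\ref{thm:law} gives the lower bound.
Call a round \emph{final} if some processor sends at level $L$ or higher in it.
A final round misses a given processor with probability at most
$e^{-2D/n}\le n^{-0.72}$. So somebody is still running after $j$ final rounds
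with probability at most $n^{1-0.72j}$, and the expected number of final rounds
is $O(1)$.

Condition on the execution through a final round, and regard the halted
processors as crashed. What remains is a configuration and a fixed schedule. If
this schedule eventually removes everyone, cancel its last crashes, which can only
lengthen the wait. By Lemma~\ref{lem:upper}, the expected wait for the next final
round is $O(n^\theta\log^6n)$. Summing over the final rounds gives the upper
bound.
\end{Proof}

\subsection{Analysis of Algorithm \Aest{} for Failure Models \M{fp} and \M{\ell f}}

Inside \Aest{} the first leader and its starting time are random. We show that
guessing them costs the adversary only a logarithmic factor in probability. We
use the published $d$ and $L$. As in~\cite{DKS14}, the accuracy $\epsilon$ is
constant, $\delta=n^{-\alpha}$ for a constant $\alpha$, and the reliabilities are
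bounded below by a positive constant. We need one property of the testing stages:
without crashes, some processor is enlightened within $O(\log n)$ rounds
\whp~\cite[Lemmas~6 and~7]{DKS14}. Those lemmas do not depend on the termination
analysis.

In model \M{\ell f} too many processors remain for one multicast to reset them
all. For suitable $n$, two consecutive multicasts do so. Put
$J=\lceil n^{0.8}\rceil$.

\begin{lemma}\label{lem:two}
Let $n=2^j+1$. Suppose that the leader $z$ of round $r$ has level $L-2$ and that
$P_{r+1}=P_r$. Let $Q$ be a set of $J$ processors among the $2J$ largest live
identifiers. With probability $1-O(n^{-0.07})$, at the end of round $r+1$ every
live processor other than $z$ is enlightened and has level at most $1$, and some
member of $Q-\{z\}$ has level exactly $1$.
\end{lemma}

\begin{Proof}
Here $D=d(n-1)$, so $D/n=\kappa\ln n+O(1)$ with
$\kappa=1/(2\ln2)=0.7213\ldots$. The leader makes $3D/2$ draws in the two rounds.
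It misses some processor in both with probability at most
$ne^{-3D/(2n)}=O(n^{-0.08})$. Otherwise the first assertion holds.

Apply Lemma~\ref{lem:load}(iii) to the enlightened processors of round $r$, with
$\lambda=D/(2n)$. It gives $Z\le n$ except with probability $O(n^{-0.35})$. Fix
such an outcome of round $r$. Call $x\in Q-\{z\}$ \emph{spared} if in round
$r+1$ it is drawn by no processor of positive level and by no processor of larger
identifier. This concerns at most $D+2Z+2Jd\le D+3n$ draws, so $x$ is spared with
probability $\Omega(n^{-\kappa})$. The expected number of spared processors is
$\Omega(n^{0.078})$. By Fact~\ref{fact:neg}, there is one except with probability
$O(n^{-0.07})$. If $z$ missed nobody twice, then it drew this processor in round
$r$, and so the processor ends round $r+1$ at level $1$.
\end{Proof}

\begin{theorem}\label{thm:aest}
Consider algorithm \Aest{}, read as in Section~\ref{algorithm}.
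\begin{itemize}
\item[(i)] There is an oblivious schedule with $\Omega(n^{0.18})$ survivors under
which, with probability $\Omega(1/\log n)$, the algorithm sends
$\Omega(n^{1.18})$ messages.
\item[(ii)] For every constant $h\in(0,1)$ and all large $n=2^j+1$, there is an
oblivious schedule with at least $hn$ survivors under which, with probability
$\Omega(1/\log n)$, nobody halts during the first $n^{0.06}$ rounds.
\end{itemize}
\end{theorem}

\begin{Proof}
In the execution without crashes, let $\tau$ be the first round in which the
leader has level $L-2$, and let $z$ be this leader. Nobody halts through round
$\tau+1$. By the property quoted above and Lemma~\ref{lem:order}, there is a
constant $C$ with $\tau\le C\log n$ \whp.

(i) Put $k=\lfloor n^{0.18}\rfloor$. Since $e^{-D/n}\le n^{-0.3606}$, we have
$k^2e^{-D/n}=o(1)$. Fix two disjoint sets of $k$ processors. With probability
$1-o(1)$, processor $z$ draws all their members in round $\tau+1$. At least one
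of the sets omits $z$. So there are a round $r\le C\log n$ and a choice $K$ of one
of the two sets such that, with probability $\Omega(1/\log n)$, we have
$\tau=r$, $z\notin K$, and $z$ draws all of $K$ in round $r+1$.

The adversary crashes nobody through round $r+1$ and then crashes $P-K$. On the
event just described, all members of $K$ are now enlightened and at level $0$.
The adversary continues as in Lemma~\ref{lem:lower} with
$f=\lfloor k/2\rfloor$. With conditional probability $1-o(1)$, at least
$fD=\Omega(n^{1.18})$ messages are sent.

(ii) Call a configuration \emph{primed} if all live processors are enlightened,
and the leader has level $1$ and is among the $J$ largest live identifiers. Fix
an integer $b\ge2$ with $1/b<1-h$. For each residue class modulo $b$, the $J$
largest identifiers outside the class are among the $2J$ largest in $P$. Apply
Lemma~\ref{lem:two} in round $\tau$ to these $b$ sets. All its conclusions hold
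with probability $1-o(1)$. So there are a round $r\le C\log n$ and a class such
that, with probability $\Omega(1/\log n)$, these conclusions hold, $\tau=r$, and
$z$ lies in the class. The adversary crashes this class after round $r+1$. On this
event the configuration is primed.

The adversary then performs $\lceil n^{0.06}\rceil$ phases. In each it waits
$L-1$ rounds and then crashes the $J$ largest live identifiers. If a phase begins
primed, then its leader sends at levels $1,\dots,L-1$ and is crashed at the end,
so nobody halts. Apply Lemma~\ref{lem:two} to the last two rounds of the phase,
with $Q$ the next $J$ identifiers. The following phase begins primed except with
probability $O(n^{-0.07})$. Thus all phases succeed with conditional probability
$1-o(1)$. The total number of crashes is $n/b+O(n^{0.86})\le(1-h)n$.
\end{Proof}

Part (i) contradicts the bound of $O(n\log^2n)$ messages \whp{} stated
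in~\cite{DKS14} for model \M{fp}, for every $a\le0.18$. Part (ii) contradicts the
bound of $\Theta(\log n)$ rounds \whp{} stated for model \M{\ell f}.

\subsection{Analysis of the Protocol with Smaller Multicasts}

\begin{theorem}\label{thm:repair}
Let $d=1$ and $L=\lfloor\log(n/\log n)\rfloor+1$. Let all processors start
$\Prof(d,L)$ together, under an oblivious schedule of crashes between rounds. In
model \M{\ell f}, the expected time is $O(\log n)$ and the expected number of
messages is $O(n\log n)$. For any number of crashes, they are $O(\log^5n)$ and
$O(n\log^5n)$. The time bounds hold from every initial configuration.
\end{theorem}

\begin{Proof}
We have $n/(2\log n)<D\le n/\log n$ and $L\le\log n$. The general time bound is
Lemma~\ref{lem:upper}. In model \M{\ell f} we use Lemma~\ref{lem:window} with
$\gamma=h/8$, $\xi=1/4$, and $\nu=11$.

By (\ref{eq:V}), case (a) requires $T>c-1$ and $Z>5n$. When $T>c-1$,
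Lemma~\ref{lem:load}(i) gives $\EX[Z]\le n$ and ${\rm Var}[Z]\le Dn$. So case (a)
has probability at most $D/(16n)\le1/(16L)$. Since $k\ge hn$ and
$\rho_c\ge h/2$, case (b) has probability $O(1/n)$ by Lemma~\ref{lem:births}.
Case (c) is impossible, because $|X_c|\le hk/8\le\xi k\rho_c$. Hence the protocol
finishes in each calm window with probability $\Omega(1)$. At most
$\gamma^{-1}\ln(1/h)=O(1)$ of the windows used in Lemma~\ref{lem:upper} are not
calm. Therefore $\EX[T]=O(L)$.

We turn to messages. Round $1$ has at most $n$. Fix a configuration of a round
$r<T$. In round $r+1$, the processors of level below $L$ send at most $D+2Z+n$
messages, which is at most $4n$ in expectation. So the expected number of
{\sf profess} messages is at most $4n\,\EX[T]$.

Let $N$ be the number of live processors of level $L$ in round $r+1$. Apart from
the leader of round $r$, each contributes $D$ to $Z$, so $\EX[N]\le1+n/D$. By
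Fact~\ref{fact:neg},
\[
\EX[N]\le(1+\EX[N])\,\PR[N\ge1]\le(2+n/D)\,\PR[T=r+1].
\]
Averaging over configurations and summing over $r$, the expected number of
processors that broadcast is at most $2+n/D=O(\log n)$. Each sends $n$ messages.
\end{Proof}

\begin{observation}
The upper bounds need the adversary to be oblivious. An adaptive adversary can
crash each processor as it reaches level $L$, as long as some other processor
remains. By Lemma~\ref{lem:load}(i) this costs at most $1+n/D$ crashes per round
in expectation. By Markov's inequality, it lasts $\Omega(\min\{n,D\})$ rounds with
probability at least $1/2$.
\end{observation}

\section{Conclusion}\label{conclusion}

Against oblivious crashes between rounds, the running time of the profess
protocol is governed by the probability that its last non-halting multicast
misses a given processor. Up to polylogarithmic factors and the cap at $n$, the
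time is the inverse square root of that probability. A multicast that reaches
everyone restores the order of the identifiers, which the adversary knows.

Three questions remain open. Our upper bounds do not cover a processor that
crashes during a multicast and reaches recipients chosen by the adversary, since
this breaks the symmetry used in Lemma~\ref{lem:exchange}. For the published
parameters in model \M{\ell f}, we proved a polynomial delay for $n=2^j+1$, but we
have not determined the behavior for all $n$. Finally, the polylogarithmic
factors in Theorem~\ref{thm:law} are not matched.

\end{document}
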